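# On the best possible approximations to the distributions of distance covariance statistics for large two-way contingency tables

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang (2024) derived the normal limits of two distance covariance statistics for two-way tables under fixed alternatives, and proposed second-order approximations. We determine how far such approximations can be improved. Fix a dependent distribution with positive cell probabilities and at least 25 rows and 25 columns. Let $n$ be the sample size and $\kappa(n)$ the mean of $\gcd(a,n)$ over $1\le a\le n$. We prove that every continuous approximation to the distribution function of the maximum likelihood estimate has uniform error at least a constant times $\kappa(n)n^{-7/2}$. For almost every such distribution, the Edgeworth expansion with six correction terms attains this order. Both results hold for the unbiased estimate with $\kappa(n-1)$ in place of $\kappa(n)$. The optimal accuracy therefore depends on the prime factorization of $n$ or $n-1$. Pearson's statistic behaves differently: its Edgeworth expansion of any prescribed order is valid for almost every distribution once the table is large enough.

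## 1. Introduction

Distance covariance (Székely et al., 2007) is an alternative to Pearson's Chi-square statistic for detecting association in two-way tables, especially those with many cells (Zhang, 2019; Berrett & Samworth, 2021). We first recall the statistics. Let $X\in\{1,\dots,I\}$ and $Y\in\{1,\dots,J\}$ have joint distribution $\pi=(\pi_{ij})$, with marginal probabilities $\pi_{i+}$ and $\pi_{+j}$. A sample of size $n$ gives a table $N=(n_{ij})$ with row totals $R=(R_i)$ and column totals $C=(C_j)$. The squared distance covariance and Pearson's functional are

$$
D=\sum_{i,j}(\pi_{ij}-\pi_{i+}\pi_{+j})^2,\qquad 
\Delta=\sum_{i,j}\frac{(\pi_{ij}-\pi_{i+}\pi_{+j})^2}{\pi_{i+}\pi_{+j}} .
$$

Replacing $\pi$ by $\widehat\pi=N/n$, with $0/0=0$, gives the maximum likelihood estimates $\widehat D_n$ and $\widehat\Delta_n$. We write $\widetilde D_n$ for the unbiased estimate of Berrett & Samworth (2021), whose formula is recalled in Appendix A.1.

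Zhang (2024) obtained the normal limits of $\sqrt n(\widehat D_n-D)$, $\sqrt n(\widetilde D_n-D)$ and $\sqrt n(\widehat\Delta_n-\Delta)$ under fixed alternatives. Having observed slow convergence, Zhang proposed second-order approximations, supported by simulations but without error bounds. Zhang (2026) extended the normal limits to distance correlation with general encodings. It is natural to ask whether further terms keep improving the accuracy, and where the improvement stops.

The existing theory does not answer this question. Berry–Esseen bounds for symmetric statistics give the rate $n^{-1/2}$ (van Zwet, 1984). The higher-order expansions of Bhattacharya & Ghosh (1978) require Cramér's condition, which fails for counts. Yarnold (1972) and Bentkus & Götze (1997) treated quadratic forms in possibly discrete vectors, at accuracies up to $1/n$. For linear statistics, Diophantine conditions can replace Cramér's condition (Decrouez & Hall, 2013; Angst & Poly, 2017; Bobkov, 2018).

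The closest result is that of Dolgopyat & Fernando (2023). They showed that for sums of independent copies of a variable with $m+1$ atoms, the best Edgeworth error is typically of order $n^{-m/2}$. The linearizations of our statistics are such sums, with $m=IJ-1$. One might therefore expect the attainable exponent to grow with the size of the table.

This paper shows that for distance covariance it stops at $7/2$, and finds the exact order of the best error. Let

$$
\kappa(\nu)=\frac1\nu\sum_{a=1}^{\nu}\gcd(a,\nu)=\sum_{d\mid\nu}\frac{\varphi(d)}{d},
$$

where $\varphi$ is Euler's function. This is the normalized gcd-sum function of Pillai (1933). For $I,J\ge25$ and Lebesgue almost every $\pi$, we prove that

$$
\inf_{G\text{ continuous}}\ \sup_x\left|\mathbb P\{\sqrt n(\widehat D_n-D)\le x\}-G(x)\right|\ \asymp\ \kappa(n)\,n^{-7/2}
$$

for all large $n$, and that an ordinary Edgeworth expansion attains this order. The lower bound holds for every dependent $\pi$ of this size with positive cells. For $\widetilde D_n$ the order is $\kappa(n-1)n^{-7/2}$. As a complement, we show that the exponent for Pearson's statistic does grow without bound with the table size, for almost every $\pi$.

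Our upper bound combines Weyl differencing with the geometry of numbers, following Birch (1962) and Davenport (2005). Here the method is applied conditionally on $C$. The quartic statistic then becomes a quadratic polynomial with random integer coefficients, whose greatest common divisor controls the error.

Section 2 states the results. Section 3 illustrates the roles of the sample size and of the exceptional distributions, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2. The attainable accuracy for $\widehat D_n$, $\widetilde D_n$ and $\widehat\Delta_n$

Throughout, $I$, $J$ and $\pi$ are fixed. We call $\pi$ a *regular alternative* if all $\pi_{ij}>0$ and $X,Y$ are dependent. Let $T_n$ be one of the three centered and scaled statistics above, let $F_n$ be its distribution function, and put $d_K(F,G)=\sup_x|F(x)-G(x)|$. Constants in $O(\cdot)$, $\ll$ and $\asymp$ may depend on $\pi$ but not on $n$.

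### 2.1 A lower bound for all continuous approximations

Both distance covariance statistics have the same arithmetic form. Set

$$
(\nu,\nu',\omega)=\begin{cases}(n,\ n,\ 0)&\text{for }\widehat D_n,\\ (n-1,\ n-2,\ n-2)&\text{for }\widetilde D_n,\end{cases}
$$

and, with $|\cdot|$ the Euclidean norm, define the integer

$$
S=\nu\nu'\sum_{i,j}n_{ij}^2-2\nu\sum_{i,j}n_{ij}R_iC_j+(|R|^2+\omega)(|C|^2+\omega). \tag{1}
$$

**Lemma 1.** *For $n\ge4$ we have, in the two cases respectively,*

$$
S=n^4\widehat D_n,\qquad S=n(n-1)(n-2)(n-3)\widetilde D_n+(n-1)(n^2-4).
$$

*Thus $S=HT_n+s_n$, where $s_n$ and $H$ are nonrandom and $H\sim n^{7/2}$.*

Integrality explains the exponent $7/2$. In addition, $S$ is congruent to a product modulo $\nu$, and a product is divisible by $\nu$ unusually often when $\nu$ has many divisors. This creates larger atoms (see Appendix A.3 for the proof).

**Theorem 1.** *Let $\pi$ be a regular alternative and let $T_n$ be either distance covariance statistic. There is $c>0$ such that, for all large $n$ and every continuous function $G$,*

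$$
d_K(F_n,G)\ \ge\ \tfrac12\max_x\mathbb P(T_n=x)\ \ge\ c\,n^{-7/2}.
$$

*If $I,J\ge25$, the last expression can be replaced by $c\,\kappa(\nu)\,n^{-7/2}$.*

The function $G$ may depend on $n$ and $\pi$ in any way. The theorem covers Zhang's second-order formulas, the delta method of any order, and all moment-matched continuous distributions.

### 2.2 An approximation that attains the bound

Let $\sigma^2>0$ be the asymptotic variance of $T_n$ and $\Phi$ the standard normal distribution function. The formal Edgeworth expansion with $r$ correction terms is

$$
E_{n,r}(x)=\Phi(x/\sigma)+\Phi'(x/\sigma)\sum_{j=1}^{r}n^{-j/2}Q_j(x).
$$

The polynomials $Q_j$ do not depend on $n$. They are uniquely determined by requiring each moment of $dE_{n,r}$ to match that of $T_n$ up to $O(n^{-(r+1)/2})$. Their existence is shown in Appendix A.2.

For $x\in\mathbb R^I$, write $\bar x=(x_i-x_I)_{i<I}$. Let $p=(\pi_{i+})$, let $\pi^j$ be the $j$th column of $\pi$, and let $W_j\subset\mathbb R^{I-1}$ be the span of $\bar p$ and $\bar\pi^j-\bar\pi^1$. We use the condition

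$$
\dim W_j=2\quad\text{and}\quad \inf_{l\in\mathbb Z^{I-1}\setminus\{0\}}|l|^{1/2}\operatorname{dist}(l,W_j)>0,\qquad 2\le j\le J. \tag{2}
$$

**Theorem 2.** *Let $I,J\ge25$. Almost every $\pi$ is a regular alternative satisfying (2). For every such $\pi$ and either distance covariance statistic, we have for all large $n$*

$$
d_K(F_n,E_{n,6})\ \asymp\ \inf_{G\text{ continuous}}d_K(F_n,G)\ \asymp\ \max_x\mathbb P(T_n=x)\ \asymp\ \kappa(\nu)\,n^{-7/2}.
$$

The proof is in Appendix A.4. Six correction terms bring the error down to the size of a single jump of $F_n$. No further term, and no other continuous approximation, improves its order.

### 2.3 Comparison with Pearson's statistic

A single table near $n\pi$ has probability of order $n^{-(IJ-1)/2}$, so Pearson's statistic also has a barrier at each table size. Its random denominators, however, remove any barrier common to all sizes (see Appendix A.5).

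**Theorem 3.** *For every integer $r\ge1$ there is $M(r)$ such that, if $I,J\ge M(r)$, then for almost every $\pi$ the statistic $T_n=\sqrt n(\widehat\Delta_n-\Delta)$ satisfies*

$$
d_K(F_n,E_{n,r})=O(n^{-(r+1)/2}).
$$

## 3. Illustrations

We first consider the sample size. The function $\kappa$ is multiplicative, and $\kappa(q^a)=1+a(1-1/q)$ for primes $q$. It is less than 2 at every prime, while along products of the first primes it exceeds every power of the logarithm. Some values follow.

| $n$ | 200 | 1000 | 5000 | 5040 |
|---|---|---|---|---|
| $\kappa(n)$, for $\widehat D_n$ | 6.50 | 8.50 | 10.50 | 23.40 |
| $\kappa(n-1)$, for $\widetilde D_n$ | 1.99 | 5.92 | 2.00 | 2.00 |

Zhang (2024) showed that $\widehat D_n-\widetilde D_n$ is $O(1/n)$. Nevertheless, under the conditions of Theorem 2, the ratio of their best approximation errors has lower limit $0$ and upper limit $\infty$. To see this, fix $d$ with $\kappa(d)$ large, and note that $\kappa(\nu)\ge\kappa(d)$ when $d\mid\nu$. By Dirichlet's theorem there are infinitely many primes $n$ with $d\mid n-1$, and infinitely many primes $n-1$ with $d\mid n$.

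Next, the Edgeworth bounds in Theorems 2 and 3 cannot hold for every $\pi$. The classical lattice obstruction for sums (Esseen, 1945) carries over to all three statistics.

**Proposition 1.** *If $\pi$ is a regular alternative with rational entries, then $d_K(F_n,E_{n,r})\gg n^{-1/2}$ for each of the three statistics, every fixed $r$ and all large $n$.*

This applies to all the fixed alternatives simulated by Zhang (2024). The constant may be very small, so it does not conflict with the improvements observed there.

## 4. Discussion and conclusions

For almost every alternative with at least 25 rows and 25 columns, we have found the exact order of the best continuous approximation to both distance covariance statistics. Two limitations should be noted.

First, the number 25 comes from our proof, and we do not claim that it is minimal. Some size restriction is necessary, since single tables already give atoms of order $n^{-3/2}$ in the $2\times2$ case and $n^{-5/2}$ in the $2\times3$ case.

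Second, the results are asymptotic, with constants that depend on $\pi$. They describe the absolute error in the rejection probability uniformly over critical values. They do not give relative errors for exponentially small type II error probabilities.

For $K$-way tables, $n^{2K}\widehat D_n$ is an integer, so the argument for the first part of Theorem 1 gives a barrier of order $n^{-2K+1/2}$. Whether this exponent is attained for $K\ge3$ is left open.

## Appendix

### A.1. Proof of Lemma 1

Put $\Sigma_2=\sum n_{ij}^2$ and $\Sigma_3=\sum n_{ij}R_iC_j$. Expanding the square gives $n^4\widehat D_n=n^2\Sigma_2-2n\Sigma_3+|R|^2|C|^2$. The unbiased estimate, in the form given by Zhang (2024), is

$$
\begin{aligned}
\widetilde D_n={}&\frac{n\widehat D_n}{n-3}-\frac{4\Sigma_3}{n^2(n-2)(n-3)}+\frac{|R|^2+|C|^2}{n(n-1)(n-3)}\\
&+\frac{(3n-2)|R|^2|C|^2}{n^3(n-1)(n-2)(n-3)}-\frac{n}{(n-1)(n-3)}.
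\end{aligned}
$$

Multiplying by $n(n-1)(n-2)(n-3)$ gives

$$
(n-1)(n-2)\Sigma_2-2(n-1)\Sigma_3+|R|^2|C|^2+(n-2)(|R|^2+|C|^2)-n^2(n-2),
$$

which equals $S-(n-1)(n^2-4)$. ∎

### A.2. Preliminaries

Let $\mathbf e(x)=\exp(2\pi\mathrm ix)$, where in this formula only $\pi$ is the circle constant. Let $\|\cdot\|$ be the distance to the nearest integer, maximized over the entries of a vector or matrix. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the other variables. We assume that $n$ is large. The letter $c$ denotes positive constants, and bounds on derivatives may depend on their order.

We use two standard tools.

**(P) Poisson summation.** Let $v$ be smooth on $\mathbb R^k$ and supported in a ball of radius $n$, with $|\partial^\alpha v|\ll n^{-\gamma|\alpha|}$ for all $\alpha$ and some fixed $\gamma>0$. Then $\sum_{h\in\mathbb Z^k}v(h)-\int v$ is negligible. So is $\sum_h v(h)\mathbf e(\xi\cdot h)$, if $\|\xi\|\ge n^{-\gamma'}$ for a fixed $\gamma'<\gamma$. Both facts follow from Poisson's formula and repeated integration by parts.

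**(E) Esseen's inequality.** Let $F,G$ be distribution functions of finite measures on $[-n,n]$, where $G$ has a bounded density. Write $\widehat F(t)=\int\mathbf e(tx)\,dF(x)$. For $U\ge1$,

$$
d_K(F,G)\ll\frac{\sup G'}{U}+\int_{-U}^{U}|\widehat F(t)-\widehat G(t)|\min(n,|t|^{-1})\,dt .
$$

This version allows unequal masses. It follows by bounding the indicator of $[-n,x]$ between Selberg's functions, which have Fourier support in $[-U,U]$ and $L^1$ error $1/U$ (Vaaler, 1985).

Write $N=n\pi+\sqrt n\,z$ and $m=IJ-1$. The first $I-1$ rows and the first $J-1$ column totals are $m$ free integer coordinates for $N$, and $dz$ refers to these coordinates. Let $y$ be the vector of the first $J-1$ column sums of $z$. Fix a smooth $\chi$ with values in $[0,1]$, equal to 1 on the unit ball and 0 outside the ball of radius 2. Interpreting factorials by the gamma function, put

$$
w_n(z)=\chi(z/\log n)\;n^{m/2}\,n!\prod_{i,j}\frac{\pi_{ij}^{n_{ij}}}{n_{ij}!}.
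$$

By Hoeffding's inequality, the weights $n^{-m/2}w_n(z)$ differ negligibly in total variation from the law of $N$.

On $|z|\le2\log n$, Stirling's series shows that the factor following $\chi$ is a nondegenerate Gaussian density times an asymptotic series in $n^{-1/2}$. The series has leading term 1, polynomial coefficients and polynomially bounded remainders, and it may be differentiated. In particular,

$$
|\partial^\alpha w_n(z)|\ll e^{-c|z|^2}. \tag{3}
$$

Each statistic has the form $T_n(z)=\sqrt n\{f(\pi+z/\sqrt n,1/n)-f(\pi,0)\}$, with $f$ analytic near $(\pi,0)$. Let $\ell$ be the differential of $f(\cdot,0)$ at $\pi$. For $|z|\ll\log n$,

$$
|\partial^\alpha(T_n-\ell)(z)|\ll n^{-1/2}(1+|z|)^2. \tag{4}
$$

**Lemma 2.** *Let $\pi$ be a regular alternative. For each of the three statistics, the image of $w_n(z)dz$ under $z\mapsto(T_n(z),y)$ has a density $\rho_n$ with*

$$
|\partial^\alpha\rho_n(x,y)|\ll e^{-c(x^2+|y|^2)}.
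$$

*The expansions $E_{n,r}$ exist, and $F_n^0(x)=\int_{\{T_n\le x\}}w_n\,dz$ satisfies $d_K(F_n^0,E_{n,r})\ll n^{-(r+1)/2}$.*

*Proof.* Adding $s(\pi_{ij}-\pi_{i+}\pi_{+j})$ to each $\pi_{ij}$ preserves the margins and multiplies $D$ and $\Delta$ by $(1+s)^2$. Hence $\ell$ is not identically zero on $\{y=0\}$. Thus $\sigma>0$, and there are linear coordinates of the form $(\ell(z),y,z')$.

By (4), $(T_n(z),y,z')$ are also coordinates near the support of $w_n$, and the change of variables and its inverse have bounded derivatives of every positive order. The bound on $\rho_n$ follows from (3) by integrating out $z'$.

Put $\eta=n^{-1/2}$ and $x=T_n(z)$. By the implicit function theorem, $\eta\ell(z)$ is an analytic function of $(\eta x,\eta y,\eta z',\eta^2)$. Taylor's formula and Stirling's series then express the density in the new coordinates as a Gaussian density times $1+\sum_{j\le r}\eta^j(\text{polynomial})$. The remainder is $O(\eta^{r+1}e^{-c(x^2+|y|^2+|z'|^2)})$.

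Integration gives an expansion of $F_n^0$ of the form $E_{n,r}$, apart from possible terms $c_j\eta^j\Phi(x/\sigma)$. By (P) and the deterministic bound $|T_n|\ll\sqrt n$, each moment of $dF_n^0$ differs negligibly from that of $T_n$. The zeroth moment gives $c_j=0$, and the others identify the polynomials $Q_j$. ∎

### A.3. Proof of Theorem 1

For a probability vector $p^0\in\mathbb R^L$ and a fixed $B>0$, let $\mathbb P_B$ be the distribution on $\{x\in\mathbb Z^L:\sum x_j=n\}$ with weights proportional to $\exp\{-|x-np^0|^2/(Bn)\}$.

**Lemma 3.** *Let $L\ge25$ and $d\mid\nu$.*

*(a) Uniformly in $d$ and in integers $1\le\delta\le n^{0.15}$,*

$$
\mathbb P_B\big(d\text{ divides }|x|^2+\omega,\ \ x_1\equiv\dots\equiv x_L\ (\mathrm{mod}\ \delta)\big)\ll_B d^{-1}\delta^{-3}.
$$

*(b) If $B$ is a sufficiently large constant, then $\mathbb P_B(d\text{ divides }|x|^2+\omega)\ge1/(10d)$.*

*Proof.* We begin with a classical theta-sum bound. Let $U$ be an integer variable with weights proportional to $\exp\{-(u-u_0)^2/P^2\}$, where $P\ge1$. Put

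$$
\Omega(\alpha)=\min_{q\ge1}\,(q+P^2\|2q\alpha\|),
$$

which is at most $2P$ by Dirichlet's approximation theorem. Squaring and applying Poisson's formula gives, for all real $\alpha,\xi$,

$$
|\mathbb E\,\mathbf e(\alpha U^2+\xi U)|^2\ll\frac1P\sum_{h,l\in\mathbb Z}\exp\left[-c\{h^2/P^2+P^2(2\alpha h-l)^2\}\right].
$$

The sum runs over a planar lattice of covolume one, so it is $O(1/\mu)$, where $\mu$ is the shortest nonzero length. Since $\mu\gg\Omega(\alpha)/P$,

$$
|\mathbb E\,\mathbf e(\alpha U^2+\xi U)|\ll\Omega(\alpha)^{-1/2}. \tag{5}
$$

For a positive integer $a$, the map $b\mapsto2qab$ modulo $d$ is at most $2qa$ to one. Therefore

$$
\sum_{b\bmod d}\Omega(ab/d)^{-5}\ll\sum_{q\ge1}qa\sum_{j\ge0}(q+P^2j/d)^{-5}\ll a(1+d/P^2). \tag{6}
$$

The constants in (5) and (6) are absolute.

Now condition on $x$ modulo $\delta$, on the sums $x_{2s-1}+x_{2s}$ for $s\le12$, and on $x_{25},\dots,x_L$. Then $x_{2s-1}=x^*_{2s-1}+\delta U_s$ and $x_{2s}=x^*_{2s}-\delta U_s$ for a fixed $x^*$. The $U_s$ are independent variables of the above type, with $P^2=Bn/(2\delta^2)$, and

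$$
|x|^2=|x^*|^2+2\sum_{s\le12}(\delta^2U_s^2+\delta l_sU_s),\qquad l_s=x^*_{2s-1}-x^*_{2s}.
$$

(a) By Fourier inversion modulo $d$, (5) and (6), the conditional probability of divisibility is

$$
\ll d^{-1}\sum_{b\bmod d}\Omega(2\delta^2b/d)^{-6}\ll_B\delta^4/d.
$$

The event that all coordinates are congruent consists of at most $L$ residue classes modulo $\delta$, each of probability $O_B(\delta^{1-L})$. Multiplying the bounds proves (a).

(b) Take $\delta=1$, and restrict to the event that $x_1+x_2$ is even. Its probability tends to $1/2$, and on it $l_1$ is even.

We have $|x^*|^2+\omega\equiv n+\omega\pmod 2$, and $n+\omega$ is even whenever $\nu$ is even. The divisibility condition thus says that $Z=\sum_s(U_s^2+l_sU_s)$ lies in a certain class modulo $d'=d/\gcd(2,d)$. Its conditional probability is at least

$$
\frac1{d'}\Big(1-\sum_{b=1}^{d'-1}|\mathbb E\,\mathbf e(bZ/d')|\Big).
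$$

If $B\ge2$, then by (5) and (6) the terms with $\Omega(b/d')>q_0$ sum to $O(1/q_0)$. Fix $q_0$ so that they sum to at most $1/4$, and take $B>2q_0$.

For each remaining term there is $q\le q_0$ with $\|2qb/d'\|\le q_0/P^2<1/d'$. So $b/d'$ has reduced denominator $q'\le2q_0$. Each $U_s$ is asymptotically uniform modulo $q'$. For $q'=2$ the term is $o(1)$, because $l_1$ is even. For $q'\ge3$ it is at most $(2/q')^6+o(1)$, because a normalized quadratic Gauss sum has modulus at most $\sqrt{2/q'}$. Since $\sum_{q'\ge3}q'(2/q')^6<0.37$, the conditional probability is at least $1/(3d')$. This proves (b). ∎

We now prove the theorem. A continuous function must miss $F_n$ by at least half of each jump, which gives the first inequality. With probability bounded away from zero we have $|T_n|\le1$. On this event $S$ takes $O(H)$ values, so some atom has mass $\gg1/H$.

Suppose that $I,J\ge25$. Give $R$ and $C$ auxiliary independent laws $\mathbb P_B$, centered at their multinomial means, with $B$ as in Lemma 3(b). Let $\mathcal A$ be the event that $\nu$ divides $(|R|^2+\omega)(|C|^2+\omega)$. Given $C$, it says that $\nu/\gcd(\nu,|C|^2+\omega)$ divides $|R|^2+\omega$. Two applications of Lemma 3 give

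$$
\mathbb P_B(\mathcal A)\asymp\frac{\mathbb E_B\gcd(\nu,|C|^2+\omega)}{\nu}
=\frac1\nu\sum_{d\mid\nu}\varphi(d)\,\mathbb P_B(d\text{ divides }|C|^2+\omega)\asymp\frac{\kappa(\nu)}\nu .
$$

The upper bound also holds with $2B$ in place of $B$. Hence the part of $\mathcal A$ at distance more than $B'\sqrt n$ from the center has $\mathbb P_B$-probability $\ll e^{-B'^2/(2B)}\kappa(\nu)/\nu$. Taking $B'$ to be a large constant, we find $\gg n^{(I+J-2)/2}\kappa(\nu)/\nu$ pairs $(R,C)\in\mathcal A$ within $B'\sqrt n$ of the center.

For each pair, choose the upper left $(I-1)(J-1)$ counts arbitrarily within $\sqrt n$ of their means. This determines a table within $O(\sqrt n)$ of $n\pi$, whose multinomial probability is $\gg n^{-m/2}$ by Stirling's formula. Together these tables have probability $\gg\kappa(\nu)/\nu$.

By (1) and (4), they all satisfy $\nu\mid S$ and $T_n=O(1)$. They therefore give only $O(H/\nu)$ values of $S$, and one of these has probability $\gg\kappa(\nu)/H$. ∎

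### A.4. Proof of Theorem 2

We first check that (2) holds almost everywhere. The map $\pi\mapsto(\bar p,\bar\pi^j-\bar\pi^1)$ takes the affine hull of the simplex onto $\mathbb R^{2(I-1)}$. So it suffices to consider a uniformly random plane $W$ in $\mathbb R^{I-1}$. For such a plane,

$$
\mathbb P\{\operatorname{dist}(l,W)\le|l|^{-1/2}\}\ll|l|^{-3(I-3)/2},
$$

which is summable over nonzero $l\in\mathbb Z^{I-1}$ when $I>7$. Almost surely $W$ contains no such $l$, and the Borel–Cantelli lemma gives (2).

By Theorem 1 and Lemma 2, it remains to prove $d_K(F_n,F_n^0)\ll\kappa(\nu)/H$. We need the following consequence of the geometry of numbers.

**Lemma 4.** *Let $\Xi$ be a real $J\times J$ matrix and $K\ge1$. Suppose that at least $V^J/K$ vectors $x\in\mathbb Z^J\cap[-V,V]^J$ satisfy $\|\Xi x\|\le\varepsilon$. If $K/V$ and $K\varepsilon$ are sufficiently small, there is an integer $1\le u\ll K$ with $\|u\Xi\|\ll K\varepsilon/V$. All constants depend only on $J$.*

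*Proof.* The lattice $\{(x/V,(\Xi x-l)/\varepsilon):x,l\in\mathbb Z^J\}$ has at least $V^J/K$ points in $[-1,1]^{2J}$. Let $\mu_1\le\dots\le\mu_{2J}$ be its successive minima for this cube, and suppose that exactly $s$ of them are at most 1. The number of lattice points in the cube is $\ll\prod_i(1+2/\mu_i)$ (Henk, 2002). Thus $\mu_1\cdots\mu_s\ll KV^{-J}$.

Write independent vectors attaining these $s$ minima as the columns of

$$
\begin{pmatrix}\mathbf X/V\\ \mathbf Z/\varepsilon\end{pmatrix},\qquad \mathbf Z=\Xi\mathbf X-\mathbf Y,
$$

where $\mathbf X,\mathbf Y$ are integer matrices. Every $s\times s$ minor is $\ll KV^{-J}$. The matrix $\mathbf X$ has rank $J$, since otherwise all solutions $x$ would lie in a hyperplane and would number $O(V^{J-1})$.

Complete the rows of $\mathbf X$ by $s-J$ rows of $\mathbf Y$ to a nonsingular integer matrix. By row operations, the corresponding minor has modulus at least $V^{-J}\varepsilon^{J-s}$. As $K\varepsilon$ is small, this forces $s=J$. Hence $u=|\det\mathbf X|$ satisfies $1\le u\ll K$.

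Finally, $(\det\mathbf X)\Xi=\mathbf Y\operatorname{adj}\mathbf X+\mathbf Z\operatorname{adj}\mathbf X$. Each entry of $\mathbf Z\operatorname{adj}\mathbf X$ is a determinant with $J-1$ rows from $\mathbf X$ and one from $\mathbf Z$. By the bound on minors, it is $\ll K\varepsilon/V$. ∎

**Conditioning on the column totals.** Fix $C$, and hence $y$. The rows $N_1,\dots,N_{I-1}\in\mathbb Z^J$ give $k=(I-1)J$ free coordinates. With $\mathbf 1$ the vector of ones, (1) becomes

$$
S=\sum_{i=1}^IN_i^{\intercal}\Lambda N_i+\text{const},\qquad 
\Lambda=\nu\nu'\,\mathrm{Id}-\nu(C\mathbf 1^{\intercal}+\mathbf 1C^{\intercal})+(|C|^2+\omega)\mathbf 1\mathbf 1^{\intercal}.
$$

Let $g=g(C)$ be the greatest common divisor of the entries of $\Lambda$, and let

$$
\delta=\delta(C)=\gcd(\nu',C_2-C_1,\dots,C_J-C_1).
$$

For $l\ne1,j$ we have $\Lambda_{1l}-\Lambda_{jl}=\nu(C_j-C_1)$. It follows that the entries of $\Lambda$ generate the same subgroup of $\mathbb Z$ as $\nu\nu'$, the numbers $\nu(C_j-C_1)$, and $\Lambda_{12}$. Therefore

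$$
g=\gcd(\nu\delta,\Lambda_{12})\le\delta\,\gcd(\nu,|C|^2+\omega). \tag{7}
$$

Call $C$ *good* if $\delta(C)\le n^{0.15}$. Define

$$
F_C(x)=n^{-k/2}\sum_{N}w_n(z)\,1\{T_n\le x\},\qquad G_C(x)=\int_{-\infty}^x\rho_n(u,y)\,du,
$$

where the sum is over tables with column totals $C$. Put $\psi_C(\theta)=\widehat F_C(H\theta)$ and $\psi^0_C(\theta)=\widehat G_C(H\theta)$. By Lemma 2, for every $A$,

$$
|\psi_C^0(\theta)|\ll_A(1+H|\theta|)^{-A}e^{-c|y|^2}. \tag{8}
$$

**Lemma 5.** *Under the hypotheses of Theorem 2, let $C$ be good and let $|\psi_C(\theta)|\ge n^{-3.55}$. Then there are coprime integers $a$ and $q\ge1$ such that*

$$
\theta=\frac{a}{gq}+\beta,\qquad q\ll n^{0.3},\qquad q|\beta|\ll n^{-3.18}, \tag{9}
$$

*and $|\psi_C(\theta)|\ll q^{-12}|\psi^0_C(\beta)|$.*

*Proof.* *Step 1: $\theta\Lambda$ is close to a rational matrix.* Expand $|\psi_C(\theta)|^2$ as a sum over pairs $N,N+h$. The rows of $h$ satisfy $\sum_ih_i=0$ and $|h_i-h_I|\le V:=8\sqrt n\log n$. For fixed $h$, the phase is linear in $N_1,\dots,N_{I-1}$, with coefficients $2\theta\Lambda(h_i-h_I)$.

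By (3), the sum over $N$ is $O(n^{k/2})$. By (P), it is negligible unless $\|2\theta\Lambda(h_i-h_I)\|\le n^{-0.49}$ for all $i$. The differences $h_i-h_I$ determine $h$. Up to a negligible term, we obtain

$$
|\psi_C(\theta)|^2\ll(n^{-J/2}\mathcal N)^{I-1},\qquad 
\mathcal N=\#\{x\in\mathbb Z^J\cap[-V,V]^J:\|2\theta\Lambda x\|\le n^{-0.49}\}.
$$

Since $7.1/24<0.3$, we have $\mathcal N\ge V^Jn^{-0.3}$. Applying Lemma 4 to $2\theta\Lambda$ and doubling the resulting integer gives

$$
u\theta\Lambda=\Upsilon+\Theta,\qquad 1\le u\ll n^{0.3},\qquad|\Theta|\ll n^{-0.69},
$$

where $\Upsilon,\Theta$ are symmetric and $\Upsilon$ has integer entries.

The matrix $\Lambda$ lies in the space of matrices $b_0\mathrm{Id}+b\mathbf 1^{\intercal}+\mathbf 1b^{\intercal}$, with $b_0\in\mathbb R$ and $b\in\mathbb R^J$. This space is the common kernel of fixed linear forms with integer coefficients. On $\Theta$, each form takes a value that is both an integer and $o(1)$, hence zero. Thus

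$$
2n\Theta=b_0\mathrm{Id}+b\mathbf 1^{\intercal}+\mathbf 1b^{\intercal},\qquad|b_0|+|b|\ll n^{0.31}.
$$

*Step 2: condition (2) improves the bound on $\Theta$.* Split the sum $\psi_C(\theta)$ into classes $N=N^0+uh$. On each class, $u^{-1}\sum_iN_i^{\intercal}\Upsilon N_i$ is constant modulo 1. With $\pi_i,z_i$ the rows of $\pi,z$,

$$
\frac1u\sum_iN_i^{\intercal}\Theta N_i=\text{const}+\sum_{i<I}h_i^{\intercal}\,2n\Theta(\pi_i-\pi_I)+\frac nu\sum_iz_i^{\intercal}\Theta z_i .
$$

Absorb the last term into the weight $w_n$. By (3), the derivatives of the new weight with respect to $h$ are

$$
\ll\{(u+n|\Theta|)/\sqrt n\}^{|\alpha|}\ll n^{-0.19|\alpha|}.
$$

Since $\psi_C(\theta)$ is not negligible, (P) gives $\|2n\Theta(\pi_i-\pi_I)\|\le n^{-0.18}$ for all $i<I$. Equivalently,

$$
\Big\|b_0\bar\pi^j+b_j\bar p+\sum_{l=1}^Jb_l\bar\pi^l\Big\|\le n^{-0.18},\qquad1\le j\le J. \tag{10}
$$

Subtract the vector for $j=1$ from that for $j\ge2$. The result, $b_0(\bar\pi^j-\bar\pi^1)+(b_j-b_1)\bar p$, lies in $W_j$ and is within $O(n^{-0.18})$ of an integer vector of length $O(n^{0.31})$. By (2), a nonzero integer vector of this length has distance $\gg n^{-0.155}$ from $W_j$. So the integer vector is zero. As $\dim W_j=2$, we get $|b_0|+|b_j-b_1|\ll n^{-0.18}$.

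Substitution in (10) gives $\|2b_1\bar p\|\ll n^{-0.18}$, and the same argument gives $|b_1|\ll n^{-0.18}$. We conclude that $|\Theta|\ll n^{-1.18}$.

*Step 3: identifying the rational number.* The number $\nu\nu'$ is a fixed integer combination of entries of $\Lambda$, so $\|u\theta\nu\nu'\|\ll n^{-1.18}$. Choose $\zeta\in(\nu\nu')^{-1}\mathbb Z$ with $|u\theta-\zeta|\ll n^{-3.18}$. As $|\Lambda|\ll n^2$, we have $\|\zeta\Lambda\|\ll n^{-1.18}$.

Each $\zeta\nu(C_j-C_1)$ is a multiple of $1/\nu'$ within $O(n^{-1.18})$ of an integer, so it is an integer. Hence $\zeta\nu\delta\in\mathbb Z$. Then $\zeta\Lambda_{12}$ is a multiple of $1/(\nu\delta)\ge n^{-1.15}$, so it too is an integer. By (7), $\zeta g\in\mathbb Z$. Writing $\zeta g/u=a/q$ in lowest terms gives $q\mid u$ and proves (9).

*Step 4: the size of $\psi_C$.* The matrix $\Lambda'=\Lambda/g$ has integer entries with greatest common divisor 1. The factor $\mathbf e(aq^{-1}\sum_iN_i^{\intercal}\Lambda'N_i)$ depends only on $N$ modulo $q$. Let $\Gamma$ be its average over the $q^k$ classes.

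On each class, (P) applies to $w_n\mathbf e(\beta HT_n)$, since $q(1+H|\beta|)/\sqrt n\ll n^{-0.18}$. Hence $|\psi_C(\theta)|=|\Gamma|\,|\psi_C^0(\beta)|$ up to a negligible term.

Squaring as in Step 1 bounds $|\Gamma|^2$ by the proportion of $h$ modulo $q$ with $2\Lambda'(h_i-h_I)\equiv0$ for all $i$. The map $(h_i)_{i<I}\mapsto(h_i-h_I)_{i<I}$ has determinant $I^J$, so it is at most $I^J$ to one modulo $q$. The first Smith invariant of $\Lambda'$ is 1, so at most a proportion $2/q$ of vectors $x$ satisfy $2\Lambda'x\equiv0\pmod q$. Thus $|\Gamma|\ll q^{-(I-1)/2}\le q^{-12}$. The negligible term can be absorbed because $|\psi_C(\theta)|\ge n^{-3.55}$. ∎

**The conditional error.** For good $C$, apply (E) with $U=H/g$, which corresponds to $|\theta|\le1/g$. For $|\theta|\le n^{-3.2}$, the difference $\psi_C-\psi_C^0$ is negligible by (P). For larger $|\theta|$, $\psi_C^0$ is negligible by (8), and the points with $|\psi_C(\theta)|<n^{-3.55}$ contribute $O(n^{-3.55}\log n)$.

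Lemma 5 applies at all remaining points. There $a\ne0$, since otherwise (8) would make $\psi_C(\theta)$ negligible. Also $gq|\beta|=o(1)$, so $|\theta|\ge|a|/(2gq)$ and $|a|\le2q$. These points contribute

$$
\ll\sum_{q\ge1}\ \sum_{1\le|a|\le2q}\frac{gq}{|a|}\,q^{-12}\int_{\mathbb R}|\psi^0_C(\beta)|\,d\beta\ll\frac gH\,e^{-c|y|^2}.
$$

By Lemma 2, the term $\sup G_C'/U$ has the same bound. Hence

$$
d_K(F_C,G_C)\ll\frac{g(C)}H\,e^{-c|y|^2}+n^{-3.55}\log n. \tag{11}
$$

**Averaging over the column totals.** Up to negligible errors,

$$
F_n=n^{-(J-1)/2}\sum_CF_C,\qquad F_n^0=n^{-(J-1)/2}\sum_CG_C,
$$

where the second identity uses (P) in the variable $C$. Only $O((\sqrt n\log n)^{J-1})$ vectors $C$ occur, so the last term in (11) contributes $o(n^{-7/2})$.

If $C$ is not good, some divisor of $\nu'$ exceeding $n^{0.15}$ divides all the differences $C_j-C_1$. These $J-1$ differences determine $C$, and $\nu'$ has $n^{o(1)}$ divisors. Since $F_C$ and $G_C$ are bounded, such $C$ contribute at most

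$$
n^{-0.15(J-1)+o(1)}\le n^{-3.6+o(1)}.
$$

Finally, use (7), the identity $\gcd(\nu,s)=\sum_{d\mid\nu,\ d\mid s}\varphi(d)$, and Lemma 3(a) with a suitable $B$. They give

$$
n^{-(J-1)/2}\sum_{C\text{ good}}g(C)e^{-c|y|^2}\ll\sum_{\delta\le n^{0.15}}\ \sum_{d\mid\nu}\frac{\delta\,\varphi(d)}{d\,\delta^3}\ll\kappa(\nu).
$$

Therefore $d_K(F_n,F_n^0)\ll\kappa(\nu)/H$. ∎

### A.5. Proof of Theorem 3

Put $A=(r+1)/2$ and $\psi(t)=n^{-m/2}\sum_Nw_n(z)\mathbf e(tT_n)$. We apply (E) with $U=n^A$. For $|t|\le n^{0.4}$, the difference $\psi-\widehat F{}_n^0$ is negligible by (P). For larger $|t|$, $\widehat F{}_n^0$ is negligible by Lemma 2. It therefore suffices to show, for almost every $\pi$, that

$$
\int_{n^{0.4}}^{n^A}|\psi(t)|\,\frac{dt}t\ll n^{-A}. \tag{12}
$$

Let $M\ge2$ and $I,J>2M$. For $s\le M$, let $h^s$ be the table with block $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ in rows and columns $2s-1,2s$, and zeros elsewhere. Adding $h^s$ preserves all margins.

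*The range $n^{0.4}\le t\le n^{0.6}$.* We have $\ell(h^s)=2\sum h^s_{ij}\pi_{ij}/(\pi_{i+}\pi_{+j})$. Moving $\pi$ along $h^1$ changes $\ell(h^1)$ at a constant nonzero rate and leaves $\ell(h^2)$ fixed. By Fubini's theorem and the Borel–Cantelli lemma, almost every $\pi$ thus satisfies

$$
|l_1\ell(h^2)-l_2\ell(h^1)|\gg|l|^{-2}\qquad(l\in\mathbb Z^2\setminus\{0\}). \tag{13}
$$

By (3) and (4), (P) applies to $w_n\mathbf e(t(T_n-\ell))$ with $\gamma=0.4$. So $\psi(t)$ is negligible unless $tn^{-1/2}\ell(h^s)=l_s+O(n^{-0.39})$ for $s=1,2$, with integers $l_s=O(n^{0.1})$. In that case (13) forces $l=0$, and then $t\ll n^{0.11}$, a contradiction.

*The range $n^{0.6}\le t\le n^A$.* We average over a compact set $\mathcal K$ of positive distributions, on which (3) is uniform. Since $\widehat\Delta_n=\sum n_{ij}^2/(R_iC_j)-1$, the phase $tT_n$ on a coset $N^0+\sum_s\mathbb Zh^s$ is a sum of quadratics in separate variables. Their leading coefficients are

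$$
\alpha_s=t\sqrt n\left(\frac1{R_{2s-1}}+\frac1{R_{2s}}\right)\left(\frac1{C_{2s-1}}+\frac1{C_{2s}}\right).
$$

The differencing in Step 1 of Lemma 5 bounds the weighted sum over a coset by $O(n^{M/2}\prod_s\mathcal D(\alpha_s)^{1/2})$, where

$$
\mathcal D(\alpha)=n^{-1/2}\#\{x\in\mathbb Z:|x|\le V,\ \|2\alpha x\|\le n^{-0.49}\}.
$$

Given $(R,C)$, at most $n^{((I-1)(J-1)-M)/2+o(1)}$ cosets meet the support of $w_n$. This happens only for $\pi$ in a set of measure at most $n^{-(I+J-2)/2+o(1)}$. Hence

$$
\int_{\mathcal K}|\psi(t)|\,d\pi\le n^{o(1)}\operatorname{Avg}\prod_{s\le M}\mathcal D(\alpha_s)^{1/2}, \tag{14}
$$

where $R_1,\dots,R_{I-1},C_1,\dots,C_{J-1}$ are averaged independently over the integers in $[cn,n]$.

We claim that the average of $\mathcal D(\alpha_s)$ over $R_{2s-1}$ alone is $O(n^{-\gamma})$, where $\gamma>0$ depends only on $A$. The terms with $|x|<n^{0.49}$ contribute $O(n^{-0.01})$. For the others,

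$$
2\alpha_sx=\lambda n/R_{2s-1}+\text{const},\qquad n^{-0.41}\ll|\lambda|\le n^A .
$$

If $|\lambda|\le n^{1/2}$, monotonicity bounds the number of admissible $R_{2s-1}$ by $O((|\lambda|+1)(n^{0.51}/|\lambda|+1))=O(n^{0.92})$.

If $|\lambda|>n^{1/2}$, we use van der Corput's test (Titchmarsh, 1986, Theorem 5.13). It states that if $|f^{(j)}|\asymp\mu$ on an interval of length $\asymp n$, with $j\ge2$, then

$$
n^{-1}\Big|\sum_u\mathbf e(f(u))\Big|\ll\mu^{1/(2^j-2)}+n^{-2^{2-j}}\mu^{-1/(2^j-2)}.
$$

Take $f(u)=b\lambda n/u$ with $1\le b\le n$, and choose $2\le j\le A+3$ so that $\mu=b|\lambda|n^{-j}$ lies in $(n^{-3/2},n^{-1/2}]$. The right side is bounded by a negative power of $n$ depending only on $A$. By the Erdős–Turán inequality, the discrepancy of $\lambda n/u$ modulo 1 is at most a constant times $1/n$ plus the sum over $b\le n$ of these bounds divided by $b$. The claim follows.

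By the Cauchy–Schwarz inequality in each $R_{2s-1}$, the right side of (14) is at most $n^{-\gamma M/2+o(1)}$. Choose $M$ with $\gamma M/2>A+2$. Then

$$
\sum_n n^A\int_{\mathcal K}\int_{n^{0.6}}^{n^A}|\psi(t)|\,\frac{dt}t\,d\pi<\infty .
$$

This proves (12) almost everywhere on $\mathcal K$. Countably many such sets cover the open simplex. ∎

### A.6. Proof of Proposition 1

At a rational $\pi$, the form $\ell$ has rational coefficients. Choose an integer $t\ge1$ that clears their denominators. Then $t\sqrt n\,\ell(z)=t\ell(N-n\pi)$ is nonrandom modulo 1. By Taylor's formula, $\sqrt n(T_n-\ell)$ converges locally uniformly to a constant plus a real quadratic form $Q$.

Let $v_n(x)=e^{-x^2}\mathbf e(t\sqrt n\,x)$, and let $Z$ be the Gaussian limit of $z$. Then

$$
|\mathbb E\,v_n(T_n)|\longrightarrow\left|\mathbb E\,e^{-\ell(Z)^2}\mathbf e(tQ(Z))\right|.
$$

The limit is positive, because a centered Gaussian integral is the inverse square root of a determinant. On the other hand, $\int v_n\,dE_{n,r}\to0$ by the Riemann–Lebesgue lemma. Since $\int|v_n'|\ll\sqrt n$, integration by parts gives $d_K(F_n,E_{n,r})\gg n^{-1/2}$. ∎

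## References

Angst, J. & Poly, G. (2017). A weak Cramér condition and application to Edgeworth expansions. *Electronic Journal of Probability*, 22.

Bentkus, V. & Götze, F. (1997). Uniform rates of convergence in the CLT for quadratic forms in multidimensional spaces. *Probability Theory and Related Fields*, 109, 367–416.

Berrett, T. B. & Samworth, R. J. (2021). USP: an independence test that improves on Pearson's chi-squared and the G-test. *Proceedings of the Royal Society A*, 477.

Bhattacharya, R. N. & Ghosh, J. K. (1978). On the validity of the formal Edgeworth expansion. *Annals of Statistics*, 6, 434–451.

Birch, B. J. (1962). Forms in many variables. *Proceedings of the Royal Society A*, 265, 245–263.

Bobkov, S. G. (2018). Central limit theorem and Diophantine approximations. *Journal of Theoretical Probability*, 31.

Davenport, H. (2005). *Analytic Methods for Diophantine Equations and Diophantine Inequalities*, 2nd ed. Cambridge University Press.

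Decrouez, G. & Hall, P. (2013). Normal approximation and smoothness for sums of means of lattice-valued random variables. *Bernoulli*, 19.

Dolgopyat, D. & Fernando, K. (2023). An error term in the central limit theorem for sums of discrete random variables. *International Mathematics Research Notices*.

Esseen, C.-G. (1945). Fourier analysis of distribution functions. *Acta Mathematica*, 77, 1–125.

Henk, M. (2002). Successive minima and lattice points. *Rendiconti del Circolo Matematico di Palermo*, Serie II, Supplemento 70, 377–384.

Pillai, S. S. (1933). On an arithmetic function. *Journal of the Annamalai University*, 2, 243–248.

Székely, G. J., Rizzo, M. L. & Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Annals of Statistics*, 35, 2769–2794.

Titchmarsh, E. C. (1986). *The Theory of the Riemann Zeta-Function*, 2nd ed. Oxford University Press.

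Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bulletin of the American Mathematical Society*, 12, 183–216.

van Zwet, W. R. (1984). A Berry–Esseen bound for symmetric statistics. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 66, 425–440.

Yarnold, J. K. (1972). Asymptotic approximations for the probability that a sum of lattice random vectors lies in a convex set. *Annals of Mathematical Statistics*, 43, 1566–1580.

Zhang, Q. (2019). Independence test for large sparse contingency tables based on distance correlation. *Statistics & Probability Letters*, 148, 17–22.

Zhang, Q. (2024). On the asymptotic distributions of some test statistics for two-way contingency tables. arXiv:2409.14255.

Zhang, Q. (2026). Categorical distance correlation under general encodings and its application to high-dimensional feature screening. arXiv:2601.13454.
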